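# The Price of Headroom: A Polylogarithmic Competitive Ratio for Edge DNN Inference Serving with $(1+\varepsilon)$ Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge server runs $J$ DNN models, each with $K$ configurations, for $I$ applications with average-latency requirements. It decides online how many whole instances of each model to run, and pays for operation, launches, accuracy loss and cloud outsourcing. The competitive ratio of the EdgeAdaptor framework for this problem depends on prices, capacities and the algorithm's own fractional solution. We show that a little spare capacity removes all such dependence. Given $1+\varepsilon$ times the capacity of the offline optimum, our randomized algorithm meets every latency requirement and is $O(\varepsilon^{-1}\log^2(2J)\log(2IJK/\varepsilon))$-competitive against an oblivious adversary, over any horizon. No spare capacity is needed if the instance limits are absent or cover the peak load. We also show that the exponent of $1/\varepsilon$ is optimal. There are systems with $\log(IJK)=\varepsilon^{-o(1)}$ on which every randomized online algorithm with this headroom, whatever its running time, has ratio $\Omega(1/(\varepsilon\log(1/\varepsilon)))$.

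**Index Terms**—Edge intelligence, DNN inference serving, online optimization, resource augmentation, randomized rounding

## 1 Introduction

Edge inference systems save resources by sharing. One model instance can serve several applications, and one application can mix fast and slow models to meet a latency target on average. Zhao *et al.* [1] formulated the resulting online problem, which jointly chooses configurations, models and integer instance counts under switching costs. Their aim was a guarantee for systems with many users and applications.

Their ratio does not say how performance changes with scale. It contains the factor $E_{\max}/\delta$, where $E_{\max}$ is the largest instance limit and $\delta$ is the smallest positive value in the fractional solution. It also contains the spread of operating prices and the ratio of switching to operating costs. None of these is bounded in terms of the system size. We ask when a ratio is possible that ignores all numerical data and the horizon, and grows only polylogarithmically with $I$, $J$ and $K$.

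Sharing is the main obstacle. When a shared model is saturated, an instance launched for one application frees capacity for the others. Each *set* of applications can therefore create its own covering requirement, and a long workload can test exponentially many of them. Latency constraints add a second obstacle, since a slow model may be useful only together with a fast one.

We show that *headroom* governs the answer. An algorithm has headroom $\varepsilon$ if it may use $1+\varepsilon$ times the capacity available to the optimum. Our contributions are as follows.

- We prove a rounding theorem that is uniform over workloads (Theorem 2). With headroom $\varepsilon$ and with high probability, one random set of instances serves *all* demand vectors at $1+\varepsilon$ times their fractional service cost.
- We obtain an $O(\varepsilon^{-1}\log^2(2J)\log(2IJK/\varepsilon))$-competitive randomized algorithm with headroom $\varepsilon$, against an oblivious adversary (Theorem 4). It solves polynomially many linear programs per slot and never relaxes a latency constraint.
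- We prove an unconditional lower bound of $\Omega(1/(\varepsilon\log(1/\varepsilon)))$ on systems where the upper bound is $\varepsilon^{-1-o(1)}$ (Theorem 5). In particular, a polylogarithmic ratio on all systems is achievable if and only if the headroom is at least inverse polylogarithmic (Corollary 2).

Section 2 reviews related work, and Section 3 states the problem. Sections 4 and 5 present and analyze the algorithm. Section 6 proves the lower bound, and Section 7 concludes.

## 2 Related Work

Provisioning with switching costs was studied for identical servers by Lin *et al.* [2]. For $d$ server types and one workload, Albers and Quedenfeld [3] gave ratios linear in $d$. Recent work on mixture-of-experts serving [4] distributes a fixed replica budget among experts. These models do not have applications that choose among shared models under latency constraints.

The fractional side of our problem is well understood. Buchbinder, Chen and Naor [5] developed the regularization method used in [1]. They also obtained a horizon-free polylogarithmic ratio for *uncapacitated* set cover with service costs. Gupta and Nagarajan [6] removed the dependence on coefficients from online covering. Bhattacharya *et al.* [7] did so for chasing positive bodies. Our fractional algorithm adapts the ideas of [6], [7], and we prove its guarantee for completeness. A nearly tight $1/\varepsilon$ trade-off also appears in [7], where it comes from changing packing constraints in a fractional problem. Our fractional problem needs no headroom, and our trade-off comes entirely from integrality.

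For integral problems with capacities, online submodular cover [8] has a ratio that depends on the horizon and on the numerical range. The facility location algorithms of [9] assign clients irrevocably and lose polylogarithmic factors in the load.

For lower bounds, the closest works are those of Doron-Arad and Naor [10] and Levin [11] on randomized online set cover. We use forcing batches of requests, as in [10]. Embedding the $\Omega(\sqrt m)$ bound of [10] with one application per set takes $\varepsilon\approx1/m$ and yields only $\varepsilon^{-1/2}$. To reach exponent one, we combine a consistency test in the style of Feige [12] with Grolmusz's set systems [13]. The encoding in Lemma 6 is a form of the one used for two-server private information retrieval by Dvir and Gopi [14], and for conditional disclosure of secrets in [15].

Our rounding analysis borrows range counting from $\varepsilon$-nets [16], greedy fingerprints from the container method [17], and the ski-rental rule [18].

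## 3 System Model and Problem Formulation

### 3.1 Overview of the Serving System

We use the model of [1]. Applications, models and configurations are indexed by $i\in[I]$, $j\in[J]$ and $k\in[K]$. We absorb the accuracy weight into $a_{ijk}$, and scale $f_{jk}$ so that each instance has capacity one. Table 1 lists the data, all of which are nonnegative.

**Table 1. Main notations**

| Notation | Description |
|---|---|
| $a_{ijk},\ d_{jk},\ f_{jk}>0$ | accuracy cost, latency and resource use of one request |
| $c_i,\ L_i$ | unit outsourcing cost and average-latency requirement |
| $s_j>0,\ E_j\in\{1,2,\dots\}\cup\{\infty\}$ | launch cost and instance limit |
| $A_i(t),\ b_j(t)$ | demand and operating price, revealed at the start of slot $t$ |

### 3.2 Decision Variables and Cost Structure

In slot $t$ the system runs $y_j(t)\in\mathbb Z_{\ge0}$ instances of model $j$. It routes $x_{ijk}$ requests of application $i$ to the pair $(j,k)$ and outsources the rest. As in [1], requests are divisible. The *service cost* of a capacity vector $y\in\mathbb R^J_{\ge0}$ is

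$$
\begin{aligned}
h_t(y)=\min_{x\ge0}\quad&\sum_{i,j,k}a_{ijk}x_{ijk}+\sum_ic_i\Big(A_i(t)-\sum_{j,k}x_{ijk}\Big)\\
\text{s.t.}\quad&\sum_{j,k}x_{ijk}\le A_i(t),\qquad \sum_{j,k}(d_{jk}-L_i)x_{ijk}\le0\qquad\forall i,\\
&\sum_{i,k}f_{jk}x_{ijk}\le y_j\qquad\forall j.
\end{aligned}\tag{1}
$$

This function is nonincreasing in $y$. All schedules start at zero, and the *provisioning cost* of a schedule is

$$C(y)=\sum_{t,j}\Big(b_j(t)y_j(t)+s_j[y_j(t)-y_j(t-1)]^+\Big).$$

The functional $C$ is subadditive, and truncating a coordinate at a constant does not increase it.

### 3.3 Problem Formulation

Let $\mathrm{OPT}$ be the minimum of $C(y)+\sum_th_t(y(t))$ over integer schedules with $y_j(t)\le E_j$. Headroom $\varepsilon\in(0,1]$ can be granted in either of two forms.

- *Speed form.* The limits $E_j$ stay, but each instance has capacity $1+\varepsilon$. The service cost is $h_t((1+\varepsilon)y(t))$.
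- *Instance form.* Each instance has capacity one, but the limits become $\lceil(1+\varepsilon)E_j\rceil$.

An algorithm is $\varrho$-competitive if its expected cost is at most $\varrho\cdot\mathrm{OPT}$ on every input fixed in advance. Both of our bounds hold for both forms.

## 4 Online Algorithm Design

We maintain a fractional schedule for a strengthened relaxation and sample instances from it. When the sample is inadequate, we add reserve instances of the models that are cheapest to launch.

### 4.1 Fractional Algorithm over Recipes

Merely dropping integrality gives an unbounded gap, because a tiny demand can then be served by a tiny fraction of an instance. We instead define a *recipe* of application $i$ to be a vertex of the polytope

$$\Big\{\rho\in\mathbb R_{\ge0}^{J\times K}:\ \sum_{j,k}\rho_{jk}=1,\ \ \sum_{j,k}(d_{jk}-L_i)\rho_{jk}\le0\Big\}.$$

A recipe has at most two nonzero entries, and there are $O(J^2K^2)$ recipes. We say that $\rho$ *uses* $j$ if some $\rho_{jk}>0$. Write $a_i(\rho)=\sum_{j,k}a_{ijk}\rho_{jk}$ and $f_j(\rho)=\sum_kf_{jk}\rho_{jk}$.

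Let $\xi_{i\rho}$ be the fraction of application $i$ served by its recipe $\rho$. For $w\in\mathbb R^J_{\ge0}$, define

$$
\begin{aligned}
H_t(w)=\min_{\xi\ge0}\quad&\sum_iA_i(t)\Big(\sum_\rho a_i(\rho)\xi_{i\rho}+c_i\big(1-\sum_\rho\xi_{i\rho}\big)\Big)\\
\text{s.t.}\quad&\sum_\rho\xi_{i\rho}\le1&&\forall i,&&\text{(2a)}\\
&\sum_{\rho\text{ uses }j}\xi_{i\rho}\le w_j&&\forall i,j,&&\text{(2b)}\\
&\sum_{i,\rho}A_i(t)f_j(\rho)\xi_{i\rho}\le\min\{w_j,E_j\}&&\forall j.&&\text{(2c)}
\end{aligned}
$$

Read (2c) as two constraints, omitting the second if $E_j=\infty$. Then $w$ occurs only on right-hand sides of a linear program. A basic optimal dual solution at $w$ gives a *supporting pair* $(g,G)$, with $g\in\mathbb R^J_{\ge0}$, such that

$$H_t(w)=G-g\cdot w,\qquad H_t(u)\ge G-g\cdot u\quad\forall u\ge0.\tag{3}$$

**Algorithm 1. Fractional Algorithm over Recipes (FAR).** In slot $t$:

1. Set $\kappa_j=s_j+b_j(t)$, $\ w_j=s_jw_j(t-1)/\kappa_j$ and $P=0$.
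2. While $H_t(w)>P$:
   - Compute a supporting pair $(g,G)$ at $w$, and set $\eta=1/\max\{1,\max_jg_j/\kappa_j\}$.
   - Set $\Delta_j=\eta(g_jw_j+G/J)/\kappa_j$ for all $j$.
   - Update $w\leftarrow w+\Delta$ and $P\leftarrow P+\kappa\cdot\Delta$.
3. Return $w(t)=w$, and record $P_t=P$.

### 4.2 Rounding Algorithm with Reserves

Number the models so that $s_1\ge\dots\ge s_J$, and set

$$
\Lambda=\Big\lceil\frac{4J}{\varepsilon}\Big\rceil,\qquad D=\lceil\log_2J\rceil,\qquad\delta=\frac{\varepsilon}{4(D+1)},
$$
$$
N=I(JK+1)^4,\qquad\Gamma=\ln(2J\Lambda N),\qquad\alpha=\Big\lceil\frac{8\Gamma}{\delta}\Big\rceil.
$$

Then $\alpha\ge128$ and $\alpha=O(\varepsilon^{-1}\log(2J)\log(2IJK/\varepsilon))$.

**Algorithm 2. Sampling with Ordered Reserves (SOR).** Draw independent uniform $\theta_j,\theta'_j\in[0,1)$ once. In slot $t$:

1. Set $\bar w_j(t)=\lfloor\Lambda w_j(t)+\theta'_j\rfloor/\Lambda$ and $z_j(t)=\lfloor\alpha\bar w_j(t)+\theta_j\rfloor$.
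2. For $n=0,\dots,J$, define the candidate
$$y^{(n)}_j=\min\big\{E_j,\ z_j(t)+\mathbf 1[j>n\text{ and }\bar w_j(t)>0]\big\}.$$
3. Let $n(t)$ be the largest $n$ such that
$$h_t\big((1+\varepsilon)y^{(n)}\big)\le(1+\varepsilon)H_t(w(t)).\tag{4}$$
Call $j$ *needed* if $j>n(t)$ and $\bar w_j(t)>0$.
4. Set $r_j(t)=1$ if $j$ is needed now. Also set $r_j(t)=1$ if $j$ was last needed in slot $t_0<t$ and $\sum_{t_0<t'\le t}b_j(t')\le s_j$. Otherwise set $r_j(t)=0$.
5. Return $y_j(t)=\min\{E_j,z_j(t)+r_j(t)\}$.

Theorem 2 will show that $n=0$ always satisfies (4), so Step 3 is well defined.

### 4.3 Request Routing

In the speed form we run $y_j(t)$ instances. In the instance form we run $\lceil(1+\varepsilon)y_j(t)\rceil$ instances. We then route by solving (1) with the resulting capacities. The latency constraints thus hold for every outcome of the random choices.

## 5 Performance Analysis

### 5.1 The Basic Idea

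Let $F(w)=C(w)+\sum_tH_t(w(t))$. We establish the chain

$$
\mathbb E\Big[C(y)+\sum_th_t((1+\varepsilon)y(t))\Big]\ \le\ (\alpha+4)F(w)\ \le\ 48(\alpha+4)(1+\ln6J)\,\mathrm{OPT}.\tag{5}
$$

Section 5.2 proves the second inequality. Sections 5.3 and 5.4 prove the first. We begin by checking that $H_t$ is a relaxation.

**Lemma 1.** *If $y$ is integral and $0\le y\le E$, then $H_t(y)\le h_t(y)$.*

**Proof.** Take an optimal $x$ in (1), and let $X_i=\sum_{j,k}x_{ijk}$. If $X_i=0$, set $\xi_{i\rho}=0$. Otherwise write $x_i/X_i$ as a convex combination of recipes, and multiply the coefficients by $X_i/A_i(t)$ to obtain $\xi_{i\rho}$. This preserves costs and loads. The recipes with positive coefficients use only models with $y_j\ge1$, so (2b) holds. □

### 5.2 Competitive Ratio of FAR

By (3), $0\le g\cdot w\le G$. Hence an iteration increases $P$ by

$$\kappa\cdot\Delta=\eta(g\cdot w+G)\in[\eta G,\,2\eta G].\tag{6}$$

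**Lemma 2.** *The loop of FAR terminates. For rational data, its number of iterations is polynomial in the encoding length of the fixed data and the current slot.*

**Proof.** An iteration with $\eta=1$ adds at least $G\ge H_t(w)$ to $P$, so it is the last. In any other iteration, some $j$ has $g_j>\kappa_j$ and $\Delta_j=w_j+G/(Jg_j)$. Before the update, $w_j\le G/g_j\le H_t(0)/s_j$. After it, $w_j$ has at least doubled and is at least $G/(Jg_j)>0$.

The dual polyhedron does not depend on $w$. So $G/(Jg_j)$ takes finitely many values, each of polynomial encoding length for rational data. This bounds the number of times that each $j$ can play this role. □

For a comparison value $u>0$, define

$$\psi(u,w)=u\Big[\ln\frac{6u}{w+u/J}\Big]^+,\qquad\psi(0,w)=0.$$

This function has three properties.

- (P1) It is nonincreasing in $w$, and $0\le\psi(u,w)\le u\ln6J$.
- (P2) For $\beta\ge1$, $\ \psi(u,w/\beta)\le\psi(u,w)+u\ln\beta$.
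- (P3) It is nondecreasing and $(1+\ln6J)$-Lipschitz in $u$. Indeed, where $\psi>0$, its derivative is $\ln\frac{6u}{w+u/J}+\frac{w}{w+u/J}$.

**Lemma 3.** *Fix $t$ and $u\in\mathbb R^J_{\ge0}$. Let $\Psi(w)=\sum_j\kappa_j\psi(u_j,w_j)$, and let $w'$ be the vector after Step 1. Then*
$$P_t\le12H_t(u)+16\big(\Psi(w')-\Psi(w(t))\big).$$

**Proof.** An iteration with $G<4H_t(u)$ starts with $P<H_t(w)\le G$ and adds at most $2G$. So $P\le12H_t(u)$ after the last such iteration. Since $\Psi$ never increases in the loop, it suffices to show that an iteration with $G\ge4H_t(u)$ lowers $\Psi$ by at least $\kappa\cdot\Delta/16$.

Let $U=\{j:u_j>0,\ w_j\le2u_j\}$. By (3),
$$\sum_{j\in U}g_ju_j\ \ge\ g\cdot u-\tfrac12g\cdot w\ \ge\ G-H_t(u)-\tfrac12G\ \ge\ \tfrac14G.$$
For $j\in U$,
$$\frac{\Delta_j}{w_j+u_j/J}\ \ge\ \sigma_j:=\frac{\eta}{\kappa_j}\min\Big\{g_j,\frac G{u_j}\Big\},\qquad\sigma_j\le1.$$
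Before the update, the logarithm in $\psi(u_j,w_j)$ is at least $\ln2$. Thus $\psi(u_j,w_j)$ falls by at least $u_j\ln(1+\sigma_j)\ge u_j\sigma_j/2$. Summing, $\Psi$ falls by at least
$$\frac\eta2\sum_{j\in U}\min\{g_ju_j,G\}\ \ge\ \frac{\eta G}8.$$
By (6), this is at least $\kappa\cdot\Delta/16$. □

**Theorem 1.** *FAR satisfies $F(w)\le48(1+\ln6J)\,\mathrm{OPT}$.*

**Proof.** We have $P_t=\sum_j(\kappa_jw_j(t)-s_jw_j(t-1))$. Each summand is nonnegative and at least $s_j(w_j(t)-w_j(t-1))$, so the switching cost is at most $\sum_tP_t$. Summing the identity over $t$ gives the same bound for the operating cost. The stopping rule gives $H_t(w(t))\le P_t$. Hence $F(w)\le3\sum_tP_t$.

Let $y^*$ be an optimal schedule and $\Phi_t=\sum_js_j\psi(y^*_j(t),w_j(t))$. Apply Lemma 3 with $u=y^*(t)$, and split $\kappa_j=b_j(t)+s_j$ in $\Psi$. Bound the $b_j(t)$ part by (P1). Bound the $s_j$ part by (P2), (P3) and $s_j\ln(\kappa_j/s_j)\le b_j(t)$. This gives

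$$\Psi(w')-\Psi(w(t))\le(1+\ln6J)\sum_j\Big(b_j(t)y^*_j(t)+s_j[y^*_j(t)-y^*_j(t-1)]^+\Big)+\Phi_{t-1}-\Phi_t.$$

Since $\Phi_0=0$ and $\Phi_t\ge0$, Lemma 1 yields
$$\sum_tP_t\le12\sum_th_t(y^*(t))+16(1+\ln6J)C(y^*)\le16(1+\ln6J)\,\mathrm{OPT}.\qquad\square$$

### 5.3 One Sample for All Workloads

Fix a slot and omit $t$. For a set $B$ of models, write $w(B)=\sum_{j\in B}w_j$.

Call $j$ *dormant* if $\bar w_j=0$. Since $w_j<\bar w_j+1/\Lambda$, the dormant models have total $w$-mass at most $\varepsilon/4$. Every other model satisfies $w_j\le2\bar w_j$.

A *range* is a set of the form

$$\{j:\ a_{ijk}+\lambda(d_{jk}-L_i)+\tau f_{jk}<v\ \text{ for some }k\},\qquad i\in[I],\quad v,\lambda,\tau\in\mathbb R.\tag{7}$$

For fixed $i$, a range is determined by which of the $JK$ points $(a_{ijk},d_{jk},f_{jk})$ lie in an open halfspace of $\mathbb R^3$. These halfspaces have VC dimension four. By the Sauer–Shelah lemma [19], they cut out at most $(JK+1)^4$ subsets. So there are at most $N$ ranges, and the family is the same in every slot.

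For $0\le n\le J$, let
$$S_n=\{j\le n:\ 0<\alpha\bar w_j<1\},\qquad R_n=\{j\in S_n:\ z_j=1\}.$$
Call prefix $n$ *good* if, for every $m\ge1$ and every union $B$ of $m$ ranges,

$$|R_n\cap B|\ \ge\ \frac\alpha2\,\bar w(B\cap S_n)-m\Gamma.\tag{8}$$

Otherwise call it *bad*. Prefix $0$ is always good. Goodness depends only on $\bar w_1,\dots,\bar w_n$ and $\theta_1,\dots,\theta_n$.

**Lemma 4.** *Conditioned on $\theta'$, each prefix is bad with probability at most $1/(J\Lambda)$.*

**Proof.** For $j\in S_n$, the $z_j$ are independent Bernoulli variables with means $\alpha\bar w_j$. Hence
$$\mathbb E\,e^{-z_j}=1-(1-e^{-1})\alpha\bar w_j\le e^{-\alpha\bar w_j/2}.$$
By Markov's inequality, a fixed union of $m$ ranges violates (8) with probability at most $e^{-m\Gamma}$. A union bound gives
$$\sum_{m\ge1}N^me^{-m\Gamma}=\sum_{m\ge1}(2J\Lambda)^{-m}\le\frac1{J\Lambda}.\qquad\square$$

The next theorem is the core of the upper bound. Its proof takes the capacity prices that certify the service cost of the sample and converts them into prices for the fractional solution. The new prices may be invalid on an $\varepsilon/2$ fraction of each application's traffic, and the headroom absorbs that loss.

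**Theorem 2.** *If prefix $n$ is good, then for every demand vector $A\ge0$,*
$$h\big((1+\varepsilon)y^{(n)}\big)\le(1+\varepsilon)H(w).$$

**Proof.** Write $y=y^{(n)}$, $S=S_n$ and $R=R_n$. Call a model *full* if it is neither dormant nor in $S$. We have

$$y_j\ge1\ \text{ for }j\in R,\qquad y_j\ge\min\{w_j,E_j\}\ \text{ for full }j.\tag{9}$$

To see the second claim, note that $\alpha\bar w_j\ge1$ implies $z_j\ge\alpha\bar w_j/2\ge w_j$. Any other full model has $j>n$, so $y_j\ge1>2/\alpha>w_j$.

*Step 1: Dual prices.* By linear programming duality for (1), there are $v_i\in\mathbb R$ and $\lambda_i,\pi_j\ge0$ such that

$$h((1+\varepsilon)y)=\sum_iA_iv_i-(1+\varepsilon)\,\pi\cdot y,\tag{10}$$
$$v_i\le c_i,\qquad v_i\le a_{ijk}+\lambda_i(d_{jk}-L_i)+\pi_jf_{jk}\qquad\forall i,j,k.$$

We may assume $v_i\ge0$. If $v_i<0$, replacing $(v_i,\lambda_i)$ by $(0,0)$ keeps feasibility and does not lower the objective. Define
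$$\varphi_i(j)=\max_k\frac{v_i-a_{ijk}-\lambda_i(d_{jk}-L_i)}{f_{jk}}\ \le\ \pi_j.$$
For every $\tau$, the set $\{j:\varphi_i(j)>\tau\}$ is a range.

*Step 2: A container for each price level.* Let $\Pi=\sum_{j\in R}\pi_j$. For $\ell=0,\dots,D$, put
$$\tau_\ell=2^{-\ell}\Pi,\qquad V_{i\ell}=\{j\in S:\varphi_i(j)>\tau_\ell\}.$$
Build $B_\ell$ greedily from the empty set: while some $i$ has $w(V_{i\ell}\setminus B_\ell)>\delta$, add $V_{i\ell}$ to $B_\ell$. At the end,

$$w(V_{i\ell}\setminus B_\ell)\le\delta\qquad\forall i.\tag{11}$$

If $m$ sets were added, then $m\le w(B_\ell)/\delta$. By (8), $\bar w_j\ge w_j/2$ on $S$, and $\Gamma/\delta\le\alpha/8$,
$$|R\cap B_\ell|\ \ge\ \frac\alpha4w(B_\ell)-m\Gamma\ \ge\ \frac\alpha8w(B_\ell).$$
Every $j\in B_\ell$ has $\pi_j>\tau_\ell$. Therefore

$$w(B_\ell)\le\frac8\alpha\,\big|\{j\in R:\pi_j>\tau_\ell\}\big|.\tag{12}$$

For $\ell=0$ the right side is zero. So no set was added, and $B_0=\emptyset$.

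*Step 3: New prices.* Set $q_j=\pi_j$ for full models, $q_j=0$ for dormant models, and
$$q_j=\tau_D+\sum_{\ell=1}^D2\tau_\ell\,\mathbf 1[j\in B_\ell]\qquad\text{for }j\in S.$$
We have $\tau_D\le\Pi/J$, $\ w(S)\le2J/\alpha$ and $\sum_{\ell:\tau_\ell<\pi_j}\tau_\ell\le2\pi_j$. Together with (12), these give
$$\sum_{j\in S}q_jw_j\le\frac{2\Pi}\alpha+\frac{32\Pi}\alpha\le\Pi.$$
By (9),

$$\sum_jq_j\min\{w_j,E_j\}\le\pi\cdot y.\tag{13}$$

Call $j$ *exceptional for $i$* if $j$ is dormant or $\varphi_i(j)>q_j$. Full models are never exceptional.

Suppose that $j\in S$ is exceptional for $i$. Then $\varphi_i(j)>\tau_D$, so there is a least $\ell$ with $j\in V_{i\ell}$. We claim that $j\notin B_\ell$. For $\ell=0$ this is clear. For $\ell\ge1$, membership would give $q_j\ge2\tau_\ell=\tau_{\ell-1}\ge\varphi_i(j)$, a contradiction. By (11), the exceptional models of $i$ have total $w$-mass at most
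$$\varepsilon/4+(D+1)\delta=\varepsilon/2.$$

*Step 4: Comparison.* Let $\xi$ attain $H(w)$. By (2b), the recipes of $i$ that use an exceptional model have total weight at most $\varepsilon/2$.

For any other recipe $\rho$, each pair $(j,k)$ in its support satisfies $v_i\le a_{ijk}+\lambda_i(d_{jk}-L_i)+q_jf_{jk}$. Average with weights $\rho_{jk}$. The latency term is nonpositive, so
$$v_i\le a_i(\rho)+\sum_jq_jf_j(\rho).$$
Also $v_i\le c_i$. These recipes and the outsourced fraction together have weight at least $1-\varepsilon/2$. The remaining recipes have nonnegative costs and loads. Multiply by $A_i$, sum over $i$, and use (2c) and (13):

$$(1-\varepsilon/2)\sum_iA_iv_i\ \le\ H(w)+\sum_jq_j\min\{w_j,E_j\}\ \le\ H(w)+\pi\cdot y.$$

Since $(1+\varepsilon)(1-\varepsilon/2)\ge1$, we obtain $\sum_iA_iv_i\le(1+\varepsilon)(H(w)+\pi\cdot y)$. Substituting into (10) proves the theorem. □

### 5.4 Cost of SOR

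Over a long horizon, some prefixes will be bad in some slots. The ordering by launch cost makes this harmless: whether prefix $j$ is bad depends only on models that are at least as expensive to launch as $j$.

**Lemma 5.** *The reserves satisfy $\mathbb E\,C(r)\le4\,\mathbb E\,C(\bar w)$.*

**Proof.** For the analysis only, let $\gamma_j(t)=1$ if $\bar w_j(t)>0$ and prefix $j$ is bad in slot $t$. Otherwise let $\gamma_j(t)=0$. If $j$ is needed, then $n=j$ fails (4). Theorem 2 then gives $\gamma_j(t)=1$.

We first show $C(r)\le2C(\gamma)$. Fix a model $j$ that is needed at least once. Both schedules pay its operating price in every slot where it is needed. Consider a gap between consecutive such slots, with total operating price $\beta$. The schedule $\gamma$ either stays on or relaunches, so it pays at least $\min\{\beta,s_j\}$. The schedule $r$ pays $\beta$ if $\beta\le s_j$, and at most $2s_j$ otherwise. Finally, the first launch and the last idle period cost $r$ at most $2s_j$, while the first launch costs $\gamma$ exactly $s_j$.

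Now condition on $\theta'$, which fixes $\bar w$. Positive values of $\bar w_j$ are at least $1/\Lambda$, so Lemma 4 gives $\mathbb E\,\gamma_j(t)\le\bar w_j(t)$.

The value $\gamma_j$ can change only when $\bar w_n$ changes for some $n\le j$. In that case $s_j\le s_n$, and $\bar w_n$ changes by at least $1/\Lambda$. By Lemma 4,

$$
\begin{aligned}
\mathbb E\sum_js_j[\gamma_j(t)-\gamma_j(t-1)]^+
&\le\frac1{J\Lambda}\sum_j\sum_{n\le j}s_n\mathbf 1[\bar w_n(t)\ne\bar w_n(t-1)]\\
&\le\sum_ns_n|\bar w_n(t)-\bar w_n(t-1)|.
\end{aligned}
$$

A nonnegative sequence that starts at zero has total variation at most twice its total increase. Thus $\mathbb E[C(\gamma)\mid\theta']\le2C(\bar w)$. □

**Theorem 3.** *SOR satisfies $\mathbb E\,C(y)\le(\alpha+4)C(w)$. For every outcome and every slot, $h_t((1+\varepsilon)y(t))\le(1+\varepsilon)H_t(w(t))$.*

**Proof.** For uniform $\theta\in[0,1)$, the map $u\mapsto\lfloor u+\theta\rfloor$ is nondecreasing and has mean $u$. It therefore preserves both values and upward movements in expectation. Hence $\mathbb E\,C(\bar w)=C(w)$ and $\mathbb E\,C(z)=\alpha C(w)$. The first claim follows from $C(y)\le C(z)+C(r)$ and Lemma 5. The second follows from $y(t)\ge y^{(n(t))}$ and (4). □

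### 5.5 The Overall Competitive Ratio

**Theorem 4.** *For every $\varepsilon\in(0,1]$ and either form of headroom $\varepsilon$, FAR with SOR is*
$$96(\alpha+4)(1+\ln6J)=O\Big(\frac1\varepsilon\log^2(2J)\log\frac{2IJK}\varepsilon\Big)$$
*competitive against an oblivious adversary. It always satisfies the latency constraints. For rational data, it solves polynomially many linear programs per slot.*

**Proof.** Theorems 1 and 3 give (5), which covers the speed form. On the nonnegative integers, the map $m\mapsto\lceil(1+\varepsilon)m\rceil$ fixes zero and has increments one or two. So the instance form at most doubles the provisioning cost and does not increase the service cost. Lemma 2 bounds the work of FAR, and SOR tests $J+1$ candidates. □

**Corollary 1.** *Suppose that $\sum_iA_i(t)\max_kf_{jk}\le E_j$ for all $j$ and $t$, as holds when $E_j=\infty$. Then ratio $O(\log^2(2J)\log(2IJK))$ is achievable with no headroom.*

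**Proof.** Run the instance form with $\varepsilon=1$ and truncate at $E_j$. No routing loads model $j$ beyond $E_j$, so truncation leaves the service cost unchanged. □

## 6 A Nearly Matching Lower Bound

**Theorem 5.** *For every sufficiently small $\varepsilon>0$, there is a system with $K=1$, vacuous latency constraints and*
$$\log(IJ)\le\exp\Big(O\big(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\big)\Big)=\varepsilon^{-o(1)}$$
*on which every randomized online algorithm with headroom $\varepsilon$, in either form, has competitive ratio $\Omega\big(1/(\varepsilon\log(1/\varepsilon))\big)$. This holds for any running time, and even if an additive constant is allowed.*

The optimum will run one hidden model in each of many blocks. Over $\Theta(1/\varepsilon)$ rounds, the workload reveals new relations among the hidden models. Each round forces the algorithm to launch models in many blocks. A code lets one hidden choice satisfy all the relations while keeping the system small. Auxiliary notation in this section is independent of Sections 4 and 5.

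### 6.1 The Encoding

Let $M$ be the largest power of three with $M\le1/(2\varepsilon)$. Let $\mathbb G$ be a vector space over $\mathbb F_3$ with $M$ elements.

We use the following theorem of Grolmusz [13]. There is $c>0$ such that every sufficiently large set, of size $h_0$, has at least $\exp(c\log^2h_0/\log\log h_0)$ subsets whose sizes are divisible by six and whose pairwise intersections have sizes not divisible by six.

Take $M$ such subsets $F_1,\dots,F_M$, with incidence vectors $\chi_r$. Define the integer vectors
$$u_r=(1,\ \chi_r\otimes\chi_r),\qquad v_r=(1,\ -\chi_r\otimes\chi_r).$$
Their dimension is $h=h_0^2+1=\exp(O(\sqrt{\log M\log\log M}))$, and $\langle u_r,v_s\rangle=1-|F_r\cap F_s|^2$. Consequently,

$$\langle u_r,v_r\rangle\equiv1\pmod6,\qquad\langle u_r,v_s\rangle\text{ is divisible by 2 or by 3 if }r\ne s.\tag{14}$$

For $x\in\mathbb G^M$ and $z\in\mathbb F_2^h$, define
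$$\mathrm{Enc}_x(z)=\sum_{s=1}^M(-1)^{\langle z,v_s\rangle}\,v_s\otimes x_s\ \in\ \mathbb G^h.$$

**Lemma 6.** *With $z+u_r$ taken modulo two,*
$$\langle u_r,\mathrm{Enc}_x(z+u_r)\rangle-\langle u_r,\mathrm{Enc}_x(z)\rangle=(-1)^{\langle z,v_r\rangle}x_r.$$

**Proof.** The left side equals
$$\sum_s(-1)^{\langle z,v_s\rangle}\big((-1)^{\langle u_r,v_s\rangle}-1\big)\langle u_r,v_s\rangle\,x_s.$$
By (14), all terms with $s\ne r$ vanish in characteristic three. For $s=r$, use $-2=1$ in $\mathbb F_3$. □

Let $\mu=\lceil\log_2(2M)\rceil$. A *block* is a tuple $Z=(z_1,\dots,z_\mu)\in(\mathbb F_2^h)^\mu$, and there are $n=2^{h\mu}$ blocks. A *label* is a tuple $\ell=(\ell_1,\dots,\ell_\mu)\in(\mathbb G^h)^\mu$. Its $r$th *projection* is
$$p_r(\ell)=\sum_{m=1}^\mu\langle u_r,\ell_m\rangle\in\mathbb G.$$
Let $Z^{r,0}=Z$. For $m\ge1$, obtain $Z^{r,m}$ from $Z$ by adding $u_r$ to $z_m$. Each map $Z\mapsto Z^{r,m}$ is an involution. The blocks $Z^{r,0},\dots,Z^{r,\mu}$ are distinct, because $u_r\not\equiv0\pmod2$.

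Draw $x^1,\dots,x^\mu\in\mathbb G^M$ independently and uniformly. The *true label* of $Z$ is
$$\ell^*(Z)=\big(\mathrm{Enc}_{x^1}(z_1),\dots,\mathrm{Enc}_{x^\mu}(z_\mu)\big).$$
Put $\Delta_0(r,Z)=0$, and $\Delta_m(r,Z)=(-1)^{\langle z_m,v_r\rangle}x^m_r$ for $m\ge1$. Lemma 6 gives

$$p_r\big(\ell^*(Z^{r,m})\big)=p_r\big(\ell^*(Z)\big)+\Delta_m(r,Z),\qquad m=0,\dots,\mu.\tag{15}$$

### 6.2 The System and the Workload

*Models.* Each block–label pair $(Z,\ell)$ is a model, called an *item*. It has launch cost $1$, limit $1$ and resource use $1/2$ per request. There is also one *shared model*, with launch cost $1/(2M)$, limit $2M-2$ and resource use $1$. Operating prices and latencies are zero.

*Applications.* There is one application $(r,Z,\sigma)$ for each $r\in[M]$, block $Z$ and $\sigma\in\mathbb G$. Its *compatible items* are the $(Z,\ell)$ with $p_r(\ell)=\sigma$. Its accuracy cost is zero on those items and on the shared model. Any other item, or outsourcing, costs $J$ per request.

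Thus $J=1+(2M)^{h\mu}$ and $I=M^2n$. This gives $\log(IJ)=O(h\log^2M)$, as required. The system does not depend on the random vectors $x^m$.

*Workload.* There are rounds $r=1,\dots,M$. Round $r$ has one slot for each block $Z$ and each map $\phi:\mathbb G\to\{0,\dots,\mu\}$, in a fixed order. In that slot, each of the $M$ distinct applications
$$\big(r,\ Z^{r,\phi(\sigma)},\ \sigma+\Delta_{\phi(\sigma)}(r,Z)\big),\qquad\sigma\in\mathbb G,$$
has demand two. All other demands are zero.

### 6.3 Proof of Theorem 5

*The optimum.* Run all items $(Z,\ell^*(Z))$ and all shared instances throughout. In the slot $(r,Z,\phi)$, (15) shows that the application indexed by $\sigma=p_r(\ell^*(Z))$ has a running compatible item. The shared model serves the other $2M-2$ requests. Hence $\mathrm{OPT}\le n+1\le2n$.

*What an algorithm must hold.* By Yao's principle, it suffices to bound the expected cost of a deterministic algorithm. With either form of headroom, the shared model serves at most $2M-1$ of the $2M$ requests in a slot. Call a slot *missed* if no application with positive demand has a running compatible item. A missed slot costs at least $J$.

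Let $Y_r$ be the set of items that have run by the end of round $r$. If a slot has been missed by then, let $Y_r$ be the set of all items instead. Then $\emptyset=Y_0\subseteq\dots\subseteq Y_M$, and the algorithm pays at least $|Y_M|$.

Call $Z$ *$r$-consistent* with a set $Y$ of items if there is $\sigma\in\mathbb G$ with the following property. For each $m=0,\dots,\mu$, the set $Y$ contains an item $(Z^{r,m},\ell)$ with $p_r(\ell)=\sigma+\Delta_m(r,Z)$.

Every block is $r$-consistent with $Y_r$. If $Y_r$ contains all items, this follows from (15). Otherwise, suppose that $Z$ is inconsistent. For each $\sigma$, choose an index $\phi(\sigma)$ at which the property fails. Then the slot $(r,Z,\phi)$ was missed, a contradiction.

*The cost of one round.* Let $Q=nM/(4\mu)$. Condition on the coordinates $(x^m_s)_{m\le\mu,\,s<r}$. They determine the first $r-1$ rounds, and hence $Y_{r-1}$. Suppose that $|Y_{r-1}|\le Q$.

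Call a block *crowded* if it contains more than $M/2$ items of $Y_{r-1}$. At most $n/(2\mu)$ blocks are crowded. So for at least $n/2$ blocks $Z$, none of $Z^{r,1},\dots,Z^{r,\mu}$ is crowded.

Fix such a $Z$. The shifts $\Delta_1(r,Z),\dots,\Delta_\mu(r,Z)$ are still independent and uniform in $\mathbb G$. Each $\sigma$ therefore witnesses $r$-consistency with $Y_{r-1}$ with probability at most $2^{-\mu}$. Thus $Z$ is inconsistent with probability at least $1-M2^{-\mu}\ge1/2$.

In expectation, at least $n/4$ blocks are not $r$-consistent with $Y_{r-1}$. Each such $Z$ needs an item of $Y_r\setminus Y_{r-1}$ in one of $Z^{r,0},\dots,Z^{r,\mu}$. One item can do this for at most $\mu+1$ blocks. The conditional expectation of $|Y_r\setminus Y_{r-1}|$ is therefore at least $n/(4(\mu+1))$.

*Summing the rounds.* Let $p=\Pr[|Y_M|\le Q]$. Then $\Pr[|Y_{r-1}|\le Q]\ge p$ for every $r$, so
$$\mathbb E|Y_M|\ \ge\ \max\Big\{\frac{p\,nM}{4(\mu+1)},\ (1-p)Q\Big\}\ \ge\ \frac{nM}{8(\mu+1)}.$$
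Since $M>1/(6\varepsilon)$, the competitive ratio is at least
$$\frac{M}{16(\mu+1)}=\Omega\Big(\frac1{\varepsilon\log(1/\varepsilon)}\Big).$$

*Additive constants.* Repeat independent copies of the workload. Separate them by a slot with no demand in which every item has operating price one. An item that runs during a copy was either launched in that copy or kept through the preceding separator, and it costs one in both cases. So both estimates apply to every copy, and any additive constant becomes negligible. □

### 6.4 Consequences

**Corollary 2.** *The following hold for either form of headroom.*

1. *On the systems of Theorem 5, the optimal randomized competitive ratio with headroom $\varepsilon$ is $\varepsilon^{-1\pm o(1)}$. Hence no algorithm has ratio $O(\varepsilon^{-\beta}\log^c(2IJK))$ on all systems, for any constants $\beta<1$ and $c$.*
2. *On systems with $IJK\le\nu$, a ratio of $\log^{O(1)}\nu$ is achievable with headroom $\varepsilon(\nu)\in[0,1]$ if and only if $\varepsilon(\nu)\ge1/\log^{O(1)}\nu$ for all large $\nu$. In particular, it is not achievable with no headroom.*

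**Proof.** Part 1 combines Theorems 4 and 5. In Part 2, sufficiency is Theorem 4. For necessity, suppose that the ratio is at most $\log^c\nu$, and put $\varepsilon'=1/\log^{c+1}\nu$. For large $\nu$, the system of Theorem 5 for $\varepsilon'$ has $IJK\le\nu$. It forces ratio $\Omega(\log^{c+1}\nu/\log\log\nu)$ on any algorithm with headroom at most $\varepsilon'$. Hence $\varepsilon(\nu)>\varepsilon'$. □

## 7 Conclusion

With headroom $\varepsilon$, edge DNN inference serving admits a randomized competitive ratio of $1/\varepsilon$ times a polylogarithmic factor, for all prices, workloads, capacities and horizons. The exponent of $1/\varepsilon$ cannot be improved while keeping the dependence on system size polylogarithmic. The upper bound rests on one random sample that serves all workloads, and the lower bound on a hidden code that a saturated shared model can test. The optimal power of the logarithm remains open. We have not optimized the constants or evaluated the algorithm experimentally.
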